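# The exact step bound of the generalized viscosity explicit rule for families of strict pseudo-contractions in $L_p$, $p\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long the steps of the generalized viscosity explicit rule may be in an infinite-dimensional space $L_p$, $2\le p<\infty$. For a constant step $\theta\in(0,1]$ and a constant predictor weight $\gamma\in(0,1)$, the rule converges strongly for all AKTT families of $\lambda$-strict pseudo-contractions if and only if
$$\theta\le\frac{2\lambda}{p-1}\cdot\frac{1+\gamma}{1+\gamma^2}.$$
The counterexamples act on bounded convex subsets of $\ell_p$ and exist for every prescribed null sequence of positive viscosity weights. Hence the known bound, when it is below $1$, is the best one independent of $\gamma$. For $1<p<2$ the known bound can be multiplied by a constant greater than $1$. For linear mappings and a constant anchor in $L_p[0,1]$, $p\ge2$, passing from one mapping to a family with summable operator-norm variation divides the threshold by exactly $p-1$, apart from the cap $\theta\le1$.

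**Keywords:** Strict pseudo-contraction; Viscosity explicit rule; AKTT-condition; Sharp step size; Counterexample

## 1 Introduction

Let $1<q\le2$, let $E$ be a real $q$-uniformly smooth Banach space, and let $C\subset E$ be nonempty, closed and convex. The duality mapping $j_q$ is determined by $\langle x,j_qx\rangle=\|x\|^q$ and $\|j_qx\|=\|x\|^{q-1}$. We write $j=j_2$. By Xu [1], there is a least constant $\kappa$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+\kappa\|y\|^q,\qquad x,y\in E.\tag{1}$$
A mapping $T:C\to C$ is a *$\lambda$-strict pseudo-contraction*, where $\lambda>0$, if $A=I-T$ satisfies
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\qquad x,y\in C.\tag{2}$$
This class goes back to Browder and Petryshyn [2]. In $L_p$ we always take $q=\min\{p,2\}$.

Marino et al. [3] combined Moudafi's viscosity method [4] with a predictor step in Hilbert spaces. Khuangsatung and Sunthrayuth [5] extended that rule to a countable family $\{T_n\}$ of $\lambda$-strict pseudo-contractions. With $S_n=(1-\theta_n)I+\theta_nT_n$ and a $\rho$-contraction $f:C\to C$, their rule is
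$$\bar x_{n+1}=\beta_nx_n+(1-\beta_n)S_nx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_n\big(t_nx_n+(1-t_n)\bar x_{n+1}\big).$$
Putting $A_n=I-T_n$ and $\gamma_n=(1-\beta_n)(1-t_n)$, we can write it as
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)U_nx_n,\qquad U_n=(I-\theta_nA_n)(I-\gamma_n\theta_nA_n).\tag{3}$$
Their convergence theorem assumes that $E$ is also uniformly convex and that $\theta_n\le\min\{1,\delta\}$, where
$$\delta:=(q\lambda/\kappa)^{1/(q-1)}.$$

The restriction $\theta_n\le1$ keeps the iterates in $C$. The restriction $\theta_n\le\delta$ comes from a lemma of Zhang and Su [6] and makes $S_n$ nonexpansive. The same reduction to nonexpansive mappings underlies related work such as [7–9]. It does not show what happens for longer steps, which leads to two questions.

**Question 1** What is the exact range of steps for which (3) converges in $L_p$, and in particular in the space $\ell_4$ used in [5]?

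**Question 2** Can a family force shorter steps than a single mapping?

We answer Question 1 for constant $\theta$ and $\gamma$ in all infinite-dimensional $L_p$ with $p\ge2$ (Corollary 3.5). The main work is the counterexample of Theorem 3.3. For $1<p<2$ we prove that $\delta$ is not optimal, but we do not find the exact bound. We answer Question 2 affirmatively for linear mappings and constant $f$.

Three earlier ideas should be credited. Short steps are known to compensate for long ones in gradient descent [10, 11]. The outward drift of explicit steps along a rotation drives the Hilbert space example of Chidume and Mutangadura [12] for Lipschitz pseudo-contractions. The link between semigroup decay of order $t^{-1/2}$ and power-boundedness, which we use in Section 4, was studied by Dungey [13].

## 2 Preliminaries

By (2), $A$ is Lipschitz with constant $\lambda^{-1/(q-1)}$. By (1) and (2), for $s\ge0$,
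$$\|x-y-s(Ax-Ay)\|^q\le\|x-y\|^q-\varphi(s)\|Ax-Ay\|^q,\qquad\varphi(s):=q\lambda s-\kappa s^q.\tag{4}$$
In an infinite-dimensional $L_p$ with $p\ge2$ we have $\kappa=p-1$ (see [1]), so $\delta=2\lambda/(p-1)$.

We call $A$ *$\lambda$-cocoercive* if (2) holds with $q=2$. For positive weights $\mu_i$, the Cauchy–Schwarz inequality gives
$$A_i\text{ is }\lambda_i\text{-cocoercive for all }i\ \Longrightarrow\ \sum\mu_iA_i\text{ is }\Big(\sum\mu_i/\lambda_i\Big)^{-1}\text{-cocoercive}.\tag{5}$$

**Definition 2.1** ([5, 14]) Self-mappings $T_n$ of $C$ form an *AKTT family* if $\sum_n\sup_{x\in C}\|T_{n+1}x-T_nx\|<\infty$ and their limit $T$ satisfies $F(T)=\bigcap_nF(T_n)\ne\emptyset$. Here $F$ denotes the fixed point set.

We use two conditions, both implied by those of [5]:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\inf\gamma_n\le\sup\gamma_n<1$.

The next result is applied to the nonexpansive mapping $I-\min\{1,\delta\}(I-T)$.

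**Lemma 2.2** ([15]; see [5, Lemma 2.2]) *Let $S:C\to C$ be nonexpansive with $F(S)\neq\emptyset$, and let $f:C\to C$ be a contraction. There is a unique $x^*\in F(S)$ with $\langle f(x^*)-x^*,j_q(z-x^*)\rangle\le0$ for all $z\in F(S)$. If $\{y_n\}\subset C$ is bounded and $y_n-Sy_n\to0$, then $\limsup\langle f(x^*)-x^*,j_q(y_n-x^*)\rangle\le0$.*

**Lemma 2.3** ([16], based on [17]) *Let $s_n\ge0$, $a_n\in(0,1)$, $\sum a_n=\infty$ and $s_{n+1}\le(1-a_n)s_n+a_nb_n$. Suppose that $\limsup b_{n_k}\le0$ whenever $\liminf(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

For a sequence generated by (3), put $\pi_n=q\langle f(x^*)-x^*,j_q(x_{n+1}-x^*)\rangle$. The subgradient inequality and convexity give
$$\|x_{n+1}-x^*\|^q\le\rho\alpha_n\|x_n-x^*\|^q+(1-\alpha_n)\|U_nx_n-x^*\|^q+\alpha_n\pi_n.\tag{6}$$

**Lemma 2.4** *Let $T_n\to T$ uniformly on bounded sets, let $F(T)\ne\emptyset$, let (C1) hold, and let the sequence (3) be bounded. Suppose that $s_n,\Delta_n\ge0$ and $\mu\in(0,1]$ satisfy*
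$$s_{n+1}\le(1-\mu\alpha_n)s_n-\Delta_n+\alpha_n(\pi_n+o(1))$$
*for large $n$. Suppose also that $A_nx_n\to0$ along every subsequence on which $\Delta_n\to0$. Then $s_n\to0$.*

*Proof* Along a subsequence with $\liminf(s_{n+1}-s_n)\ge0$ we have $\Delta_n\to0$, so $A_nx_n\to0$. The $A_n$ are uniformly Lipschitz, so $x_{n+1}-x_n\to0$ and $x_{n+1}-Tx_{n+1}\to0$ along that subsequence. Lemma 2.2 gives $\limsup\pi_n\le0$ there, and Lemma 2.3 applies. $\square$

## 3 Main results

### 3.1 Convergence beyond the nonexpansive range

**Theorem 3.1** *Let $E$ be $q$-uniformly smooth. Let $T_n:C\to C$ be $\lambda$-strict pseudo-contractions converging to $T$ uniformly on bounded sets, with $F(T)=\bigcap F(T_n)\neq\emptyset$. Assume (C1), (C2), $\inf\theta_n>0$ and*
$$\theta_n\le\min\Big\{1,\ \delta\Big(\frac{1+\gamma_n}{1+\gamma_n^q}\Big)^{1/(q-1)}\Big\}.\tag{7}$$
*Then the sequence (3) converges strongly to $x^*$.*

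*Proof* Fix $n$ and omit it from the notation. Put
$$s=\gamma\theta,\quad z=x-sAx,\quad r=\|Ax\|,\quad r'=\|Az\|,\quad e=\|Ax-Az\|.$$
Condition (7) gives $\varphi(s)+\varphi(\theta)\ge0$ and
$$(s/\delta)^{q-1}\le\frac{\gamma^{q-1}+\gamma^q}{1+\gamma^q}.$$
So $s$ and $\varphi(s)$ have positive lower bounds independent of $n$. Apply (4) to the pairs $(x,x^*)$, $(z,x^*)$ and $(x,z)$:
$$\begin{aligned}\|x-x^*\|^q-\|z-x^*\|^q&\ge\varphi(s)r^q,\\ \|z-x^*\|^q-\|Ux-x^*\|^q&\ge-\varphi(s)r'^q,\\ s^q(r^q-r'^q)&\ge\varphi(s)e^q.\end{aligned}$$
Hence $\Delta:=\|x-x^*\|^q-\|Ux-x^*\|^q$ satisfies
$$\Delta\ge\varphi(s)^2s^{-q}e^q\ge0.\tag{8}$$
The subgradient inequality at $z-x^*$ gives a second estimate for the first step:
$$\|x-x^*\|^q-\|z-x^*\|^q\ge qs\langle Ax,j_q(z-x^*)\rangle\ge qs\lambda r'^q-qse\|z-x^*\|^{q-1}.$$
Consequently,
$$\Delta\ge\kappa s^qr'^q-qse\|z-x^*\|^{q-1}.\tag{9}$$

By (8) and induction, $\|x_n-x^*\|\le\max\{\|x_1-x^*\|,\|f(x^*)-x^*\|/(1-\rho)\}$. If $\Delta\to0$ along a subsequence, then $e\to0$ by (8), $r'\to0$ by (9), and so $r\to0$. By (6), Lemma 2.4 applies with $s_n=\|x_n-x^*\|^q$ and $\Delta_n=(1-\alpha_n)\Delta$. $\square$

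**Remark 3.2** A lower bound on the steps is missing from [5, Theorem 3.1], and it cannot simply be omitted. On $\mathbb R$, take $T_n=0$, $f\equiv1$, $\gamma_n=\gamma$ and $\theta_n=\alpha_n=1/(n+1)$. Then $x_n\to1/(2+\gamma)\notin F(T)$. The examples below have constant steps and do not use this defect.

### 3.2 Divergence for every longer step

**Theorem 3.3** *Let $2\le p<\infty$, $\lambda>0$, $\gamma\in[0,1]$ and*
$$\frac{2\lambda}{p-1}\cdot\frac{1+\gamma}{1+\gamma^2}<\theta\le1.\tag{10}$$
*Let $\{\alpha_n\}\subset(0,1)$ tend to $0$. Then there are a bounded closed convex set $C\subset\ell_p$, a point $u\in C$ and an AKTT family of $\lambda$-strict pseudo-contractions of $C$, with $F(T)=\{0\}$, for which the following holds. The sequence (3) with $\theta_n=\theta$, $\gamma_n=\gamma$, $f\equiv u$ and $x_1=u$ satisfies*
$$\liminf\|x_n\|=0<\limsup\|x_n\|.$$

The construction translates a function that is almost extremal in (1) at speed $\varepsilon$. Its norm grows at a rate of order $\varepsilon^2$ per step, while the mappings need to change by only $O(\varepsilon^3)$ per step. Large growth therefore costs arbitrarily little in the AKTT sum.

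Put $\tau=\theta(1+\gamma)$ and $\sigma=\theta^2(1+\gamma^2)$. The first inequality in (10) says that $(p-1)\sigma>2\lambda\tau$.

Let $V$ be the space of real trigonometric polynomials of degree at most $d$, with the $L_p$ norm for normalized measure on the circle. Write $m(v)$ for the mean of $v$ and $Dv=v'$. The translations $R_t=e^{tD}$ are isometries of $V$ and preserve the cone
$$K=\{v\in V:\|v-m(v)\|_\infty\le m(v)/(2p)\}.$$

**Lemma 3.4** *Assume (10). There are $d$, a unit vector $\xi\in\operatorname{int}K$, and numbers $\lambda_1>\lambda$ and $a>c>0$ with the following property. Put*
$$Pv=\langle v,j\xi\rangle\xi,\qquad P_t=R_{-t}PR_t,\qquad B_t=\varepsilon D+\varepsilon^2\big((a+M)I-MP_t\big).$$
*For every sufficiently large $M$ there are $b>0$ and a linear functional $h$, positive on $K\setminus\{0\}$, such that for all sufficiently small $\varepsilon>0$ and all $t$:*

(i) $\langle B_tv,jv\rangle\ge\varepsilon^2(\lambda_1\|Dv\|^2+c\|v\|^2)$ *for $v\in V$;*

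(ii) $(I-sB_t)K\subset K$ *for $0\le s\le2$;*

(iii) $h\big(R_{t+\tau\varepsilon}(I-\theta B_t)(I-\gamma\theta B_t)v\big)\ge(1+2b\varepsilon^2)\,h(R_tv)$ *for $v\in K$.*

*Proof* Let $g$ be a trigonometric polynomial whose derivative is a Fejér mean of $\operatorname{sgn}\sin t$. For large degree, $\|g'\|_2^2/\|g'\|_p^2$ is arbitrarily close to $1$. For $\xi=(1+rg)/\|1+rg\|$, the quotient $\int\xi^{p-2}(\xi')^2/\|\xi'\|^2$ tends to this ratio as $r\to0$. We may therefore fix $d$ and $\xi\in\operatorname{int}K$ with
$$\Gamma:=-\frac\sigma2\langle D^2\xi,j\xi\rangle=\frac{(p-1)\sigma}2\int\xi^{p-2}(\xi')^2>\tau\lambda\|D\xi\|^2.$$
Choose $\lambda_1>\lambda$ and $c>0$ such that $a=\lambda_1\|D\xi\|^2+2c$ satisfies $\tau a<\Gamma$. By translation invariance it suffices to treat $t=0$.

(i) Let $\|v\|=1$. Since the $R_t$ are isometries, $\langle Dv,jv\rangle=0$. Hence
$$\varepsilon^{-2}\langle B_0v,jv\rangle\ge a+M\big(1-|\langle v,j\xi\rangle|\big).$$
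In a neighborhood of $\pm\xi$ we have $a\ge\lambda_1\|Dv\|^2+c$. Outside it, $1-|\langle v,j\xi\rangle|$ has a positive lower bound by uniform convexity. So (i) holds for large $M$.

(ii) The functional $\ell=j\xi$ has a positive minimum on the compact base $K_1=\{v\in K:m(v)=1\}$. For $v\in K_1$,
$$(I-2B_0)v=\big(1-2\varepsilon^2(a+M)\big)R_{-2\varepsilon}v+\varepsilon^2\big(2M\ell(v)\xi+w\big),$$
where $\|w\|\le c_1(1+M\varepsilon)$ and $c_1$ is independent of $M$. Since $\xi$ is interior, the last bracket lies in $K$ for large $M$ and small $\varepsilon$. This proves (ii) for $s=2$, and convexity gives the other values.

(iii) Put $X=-\frac\sigma2D^2$ and $L=X-\tau aI-\tau M(I-P)$. Since $\gamma\theta^2-\tau^2/2=-\sigma/2$,
$$R_{\tau\varepsilon}(I-\theta B_0)(I-\gamma\theta B_0)=I+\varepsilon^2L+O(\varepsilon^3).$$
Define $h=\ell+(\tau M)^{-1}\ell X(I-P)$. Using $P^2=P$, $\ell P=\ell$ and $\ell XP=\Gamma\ell$, we obtain
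$$h=\ell+O(1/M),\qquad hL=(\Gamma-\tau a)\ell+O(1/M).$$
For large $M$ both functionals are positive on $K_1$. Hence $hL\ge3bh$ on $K$ for some $b>0$, and (iii) follows. $\square$

*Proof of Theorem 3.3* Fix the data of Lemma 3.4 with $M\ge16\lambda_1\|D\|^2$. The constants in $O(\cdot)$ depend only on these data.

**Step 1. The space and the set.** For integers $N_k>2d$, to be chosen later, let $V_k$ be $V$ with the norm
$$\|v\|_{(k)}=\Big(\frac1{N_k}\sum_{i=1}^{N_k}|v(2\pi i/N_k)|^p\Big)^{1/p}.$$
Then $|m(v)|\le\|v\|_{(k)}\le\|v\|_\infty$. The $\ell_p$-sum $Y$ of the $V_k$ is isometric to a closed subspace of $\ell_p$. For $y=(y_k)$ put $m_k(y)=m(y_k)$ and $S(y)=\sum_km_k(y)$. Define
$$C=\{y:\ y_k\in K\text{ for all }k,\ S(y)\le1\},\qquad u=(2^{-k})_{k\ge1},$$
where the entries of $u$ are constant functions. The set $C$ is closed and convex, and $\|y\|\le2$ on $C$. Neither $C$ nor the formulas for the mappings below involve the $N_k$.

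**Step 2. Operators for the limit mapping.** Let $\iota_k:V_k\to Y$ be the inclusion. For $y\in C$, with $m=m_k(y)$ and $z=y_k-m$, put
$$Z_ky=\iota_k\big(m^{p+1}+(p+1)m^pz\big)+c_0m^{2p}y.$$
We claim that for small $c_0=c_0(p)\in(0,1]$, every $Z_k$ is $\lambda_0$-cocoercive with $\lambda_0=\lambda_0(p)>0$.

Let $\|v\|=1$ and $\nu=\|v_k\|_{(k)}$. The derivative of $Z_k$ along a segment of $C$ with direction $v$ is
$$Z_k'v=\iota_k\big((p+1)m^pv_k+p(p+1)m^{p-1}m_k(v)z\big)+c_0m^{2p}v+2pc_0m^{2p-1}m_k(v)y.$$
We have $\|z\|_\infty\le m/(2p)$ and $|m_k(v)|\le\nu$. For small $c_0$, Young's inequality gives
$$\langle Z_k'v,jv\rangle\ge m^p\nu^p+c_0m^{2p}-4pc_0m^{2p-1}\nu\ge c_2m^p(m+\nu)^p.$$
Since $m\le1$ and $p\ge2$, we also have
$$\|Z_k'v\|^2\le c_3m^{2p}(m+\nu)^2\le c_3m^p(m+\nu)^p.$$
Here $c_2,c_3>0$ depend only on $p$. Integration along segments and Jensen's inequality prove the claim.

For $0\le s\le1/(p+2)$, the mapping $I-sZ_k$ multiplies $m$, $z$ and the other blocks by factors in $[0,1]$. The factor of $z$ is at most that of $m$. Hence
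$$(I-sZ_k)C\subset C.\tag{11}$$

**Step 3. Two kinds of mappings.** Let $\eta>0$ be small, and let
$$\eta_k=2^{-k}\eta,\qquad0<\varepsilon_k\le\eta_k,\qquad\mu_k=2\cdot4^pM\varepsilon_k^2.$$
Let $\mathcal B_{k,t}$ act on block $k$ as $B_t$ with $\varepsilon=\varepsilon_k$, and on the other blocks as multiplication by $\varepsilon_k^2(a+M)$. Put
$$A^{(k)}=\eta_kI+\sum_{i<k}\mu_iZ_i,\qquad A^{(k,t)}=\mathcal B_{k,t}+\sum_{i\le k}\mu_iZ_i.$$
We show that $I-A^{(k)}$ and $I-A^{(k,t)}$ are $\lambda$-strict pseudo-contractions of $C$, provided that $\eta$ is small and each $N_k$ is large in terms of $\varepsilon_k$.

The Riemann sums for the norm and the duality pairing converge uniformly on compact sets. We can therefore choose $N_k$ so that $\|\cdot\|_{(k)}$ is within a factor $2$ of $\|\cdot\|$, and so that Lemma 3.4(i) holds in $V_k$ for all $t$, with $c/2$ in place of $c$. Let $\|v\|=1$ and $\nu=\|v_k\|_{(k)}$. Since $\lambda_1\|Dv_k\|_{(k)}^2\le M$ and $\nu^{p-2}\ge\nu^p$,
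$$\begin{aligned}\varepsilon_k^{-2}\langle\mathcal B_{k,t}v,jv\rangle&\ge\nu^{p-2}\big(\lambda_1\|Dv_k\|_{(k)}^2+\tfrac c2\nu^2\big)+(a+M)(1-\nu^p)\\&\ge\lambda_1\|Dv_k\|_{(k)}^2+\tfrac c2.\end{aligned}$$
Also $\varepsilon_k^{-2}\|\mathcal B_{k,t}v\|^2=\|Dv_k\|_{(k)}^2+O(\varepsilon_k)$. So $\mathcal B_{k,t}$ is $\lambda_1$-cocoercive for small $\eta$. By (5), both $A^{(k)}$ and $A^{(k,t)}$ are $\lambda$-cocoercive for small $\eta$.

By (11) and convexity, $I-A^{(k)}$ preserves $C$. The mapping $I-A^{(k,t)}$ is the average of $I-2\mathcal B_{k,t}$ and $I-2\sum_{i\le k}\mu_iZ_i$. It therefore keeps each block in $K$, by Lemma 3.4(ii) and (11). Finally, $m(P_ty_k)\le2m_k$, so
$$S(y-A^{(k,t)}y)\le S(y)+\varepsilon_k^2M\big(2m_k-2\cdot4^pm_k^{p+1}-S(y)\big)\le S(y)+\varepsilon_k^2M\big(\tfrac12-S(y)\big)\le1.$$
Thus $I-A^{(k,t)}$ also preserves $C$.

**Step 4. The family.** For $k=1,2,\dots$ we run a damping phase and then a growth phase.

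In the *damping phase* take $A_n=A^{(k)}$. At its start, $m_k(x_n)>0$, so $S(x_n)\le\Lambda_km_k(x_n)$ for some $\Lambda_k\ge2^k$. This inequality persists throughout the phase. Indeed, $u$ satisfies it, and each substep multiplies the means by nonnegative factors, of which the $k$th is the largest. Moreover,
$$\alpha_n\le S(x_{n+1})\le\alpha_n+(1-\theta\eta_k)S(x_n).$$
So $S(x_n)$ would tend to $0$ if the phase continued forever.

There are infinitely many $n$ such that $\alpha_i\le\alpha_{n-1}$ for all $i\ge n$. End the phase at such an index $n_k$, chosen so late that $\varepsilon_k:=S(x_{n_k})^{1/4}$ satisfies
$$\varepsilon_k\big(1+\log(\Lambda_k/\varepsilon_k)\big)\le\eta_k.\tag{12}$$
Writing $\varepsilon=\varepsilon_k$, we then have $\alpha_n\le\varepsilon^4$ for $n\ge n_k$, and $m_k(x_{n_k})\ge\varepsilon^4/\Lambda_k$.

In the *growth phase* take $A_{n_k+l}=A^{(k,l\tau\varepsilon)}$ for $l=0,1,\dots$. For $i<k$,
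$$m_i(x_{n+1})\le\varepsilon^4+(1-\theta M\varepsilon^2)m_i(x_n).$$
These means therefore remain $O(\varepsilon^2)$, both at $x_n$ and at the intermediate point $x_n-\gamma\theta A_nx_n$. The $k$th mean at the intermediate point is at most $2m_k(x_n)$. Hence the terms $\mu_iZ_i$, $i\le k$, change block $k$ of $U_nx_n$ by
$$O\big(\varepsilon^2(\varepsilon+m_k^p)m_k\big),\qquad m_k=m_k(x_n).$$

Put $w_l=R_{l\tau\varepsilon}(x_{n_k+l})_k\in K$. The functionals $h$ and $m$ are comparable on $K$, and the anchor contributes positively to $h$. Lemma 3.4(iii) gives
$$h(w_{l+1})\ge(1-\varepsilon^4)\big(1+2b\varepsilon^2-O(\varepsilon^2(\varepsilon+m_k^p))\big)h(w_l).$$
For small $\eta$ there is thus a number $m_*>0$, independent of $k$, such that $h(w_{l+1})\ge(1+b\varepsilon^2)h(w_l)$ as long as $m_k\le m_*$. It follows that $m_k(x_n)>m_*$ after
$$O\big(\varepsilon^{-2}(1+\log(\Lambda_k/\varepsilon))\big)$$
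steps. End the phase at that moment.

**Step 5. Verification.** Choose the $N_k$ as in Step 3. Within growth phase $k$, consecutive mappings differ by $O(\varepsilon_k^3)$ uniformly on $C$, because $t\mapsto P_t$ is Lipschitz. By (12), these differences sum to $O(\eta_k)$. Entering and leaving the phase also cost $O(\eta_k)$. So the AKTT sum is finite, and the limit is $T=I-\sum_k\mu_kZ_k$.

Since $m_k(y-Ty)\ge\mu_km_k(y)^{p+1}$, we have $F(T)=\{0\}$. Every $T_n$ fixes $0$, so $\bigcap F(T_n)=\{0\}$ as well. Finally, $\|x_{n_k}\|\le2\varepsilon_k^4\to0$, while $\|x_n\|>m_*$ at the end of each growth phase. $\square$

**Corollary 3.5** *Let $E$ be an infinite-dimensional $L_p$ space, $2\le p<\infty$. Fix $\lambda>0$, constants $\theta\in(0,1]$ and $\gamma\in(0,1)$, and any sequence satisfying (C1). Then (3) converges strongly for all $C$, $f$, $x_1$ and all AKTT families of $\lambda$-strict pseudo-contractions if and only if*
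$$\theta\le\frac{2\lambda}{p-1}\cdot\frac{1+\gamma}{1+\gamma^2}.$$
*If $\delta<1$, then $\delta$ is the largest step bound valid for all $\gamma\in(0,1)$.*

*Proof* The space $E$ contains $\ell_p$ isometrically, and $\langle y,jx\rangle$ is determined by the norm on the span of $x$ and $y$. Apply Theorems 3.1 and 3.3. For the last assertion let $\gamma\to0$. $\square$

### 3.3 The bound is not optimal below $p=2$

In this subsection $E=L_q$ with $1<q<2$. The defect in (1) is
$$G(x,d)=\|x\|^q-q\langle d,j_qx\rangle+\kappa\|d\|^q-\|x-d\|^q\ge0.$$
The next lemma shows that consecutive steps cannot all be almost extremal.

**Lemma 3.6** *There are $b,c\in(0,1]$, depending only on $q$, such that for all $x,d,e\in L_q$,*
$$G(x,d)+G(x-d,e)+G(d,d-e)+b(\|e\|^q-\|d\|^q)\ge c\|d\|^q.$$

*Proof* Both (1) and the assertion are integrals of scalar inequalities. The scalar case $d=0$ is trivial, so by homogeneity let $d=1$. Then $G(x,1)=\kappa-\psi(x)$ and $\kappa=\max\psi$, where
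$$\psi(x)=|x-1|^q-|x|^q+q|x|^{q-1}\operatorname{sgn}x.$$
Since $q<2$, $\psi(x)\to0$ as $|x|\to\infty$.

We first locate the maximizers of $\psi$. For $x\le0$, subadditivity of $t^{q-1}$ gives $\psi(x)\le1<q2^{1-q}=\psi(1/2)$. For $1/2\le x\le1$,
$$\psi'(x)/q=(q-1)x^{q-2}-x^{q-1}-(1-x)^{q-1}\le(q-1)2^{2-q}-1<0.$$
For $x>1$, strict concavity of $t^{q-1}$ gives $\psi'(x)<0$. Thus, for scalars, $G(x,y)=0$ implies $y=0$ or $0<x/y<1/2$.

Put $\Psi(x,e)=G(x,1)+G(x-1,e)+G(1,1-e)$. If $|e|\le1$, the last term vanishes only for $e=1$, and in that case the first two cannot both vanish. So $\Psi>0$ on $\mathbb R\times[-1,1]$. By continuity and the limit $G(x,1)\to\kappa$, there are $b,c'\in(0,1]$ such that $\Psi\ge2b$ whenever $|e|^q\le1+c'$. Hence $\Psi+b(|e|^q-1)\ge bc'$ everywhere. $\square$

**Theorem 3.7** *For each $q\in(1,2)$ there is $\vartheta_q>1$ with the following property. Let $\{T_n\}$ be an AKTT family of $\lambda$-strict pseudo-contractions of $C\subset L_q$. Assume (C1), (C2), $0<\theta_n\le\min\{1,\vartheta_q\delta\}$, and that $\theta_n$ has a positive limit. Then the sequence (3) converges strongly to $x^*$.*

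*Proof* Translate so that $x^*=0$. Replace each $A_n$ by $\delta A_n$ and measure steps in units of $\delta$. Each operator $A=A_n$ now has Lipschitz constant $L=(q/\kappa)^{1/(q-1)}$. For $w=x-y$ and $v=Ax-Ay$,
$$\|w-sv\|^q\le\|w\|^q-\kappa(s-s^q)\|v\|^q-G(w,sv).\tag{13}$$
We have $G(x,d)=\kappa\|d\|^q-q\int_0^1\langle d,j_qx-j_q(x-td)\rangle\,dt$, and $j_q$ is $(q-1)$-Hölder. So if $\|x-x'\|\le\epsilon$ and $\|d-d'\|\le\epsilon$, then
$$|G(x,d)-G(x',d')|+\big|\|d\|^q-\|d'\|^q\big|=O\big(\epsilon^{q-1}(\|d\|+\epsilon)\big).\tag{14}$$

**Step 1. A modified distance.** In this step all constants depend only on $q$. For $0<\omega\le1/2$ put
$$W(x)=(1-b)\|Ax\|^q-G(x,Ax),\qquad\Phi(x)=\|x\|^q+\omega W(x).$$
Since $W(x)=O(\|Ax\|^q)$, we have $\frac12\|x\|^q\le\Phi(x)\le2\|x\|^q$ for small $\omega$.

Let $d=Ax$, $x'=x-sd\in C$ and $e=Ax'$. For $0\le s\le1$, (13) and (14) give
$$\Phi(x)-\Phi(x')\ge\big[\kappa(s-s^q)-c_1\omega s^{q-1}\big]\|d\|^q.\tag{15}$$
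Now let $|s-1|\le1/2$. Applying (13) to the pairs $(x,0)$ and $(x,x')$ gives
$$\|x\|^q-\|x'\|^q\ge\kappa(s-s^q)\|d\|^q+2\omega G(x,sd),$$
$$\|d\|^q-\|e\|^q\ge G(d,d-e)-O(|s-1|)\|d\|^q.$$
Use (14) to replace $G(x,sd)$ by $G(x,d)$ and $G(x',e)$ by $G(x-d,e)$. After enlarging $c_1$, Lemma 3.6 yields
$$\Phi(x)-\Phi(x')\ge\big[\kappa(s-s^q)+\omega(c-c_1|s-1|^{q-1})\big]\|d\|^q.\tag{16}$$

Choose constants in the following order:

- $t\in(0,1/2)$ with $c_1t^{q-1}\le c/32$ and $Lt\le1/2$;
- $\omega$ small, with $\kappa(s-s^q)\ge\omega(c_1+c)$ on $[t,1-t]$;
- $\vartheta_q\in(1,1+t)$ with $\kappa(\vartheta_q^q-\vartheta_q)\le\omega c/4$.

By (15) and (16), a step $s\in[t,\vartheta_q]$ decreases $\Phi$ by at least $\frac{\omega c}4\|Ax\|^q$. A step $s<t$ increases it by at most $\frac{\omega c}{32}\|Ax\|^q$ and leaves $\|Ax'\|\ge\frac12\|Ax\|$.

If $\lim\theta_n<\delta$, Theorem 3.1 applies to a tail of the sequence. Otherwise $\theta_n/\delta\ge t$ for large $n$. Writing $\Phi_n$ for the function associated with $A_n$, we then have
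$$\Phi_n(U_nx)\le\Phi_n(x)-\tfrac{\omega c}{32}\|A_nx\|^q.\tag{17}$$

**Step 2. The viscosity term.** Constants may now depend on all the data. Put $v_n=\Phi_n(x_n)$, $r_n=\|A_nx_n\|$ and $\zeta_n=\sup_{x\in C}\|A_{n+1}x-A_nx\|$. Both $\|x_{n+1}-U_nx_n\|$ and $\|A_{n+1}x_{n+1}-A_nU_nx_n\|$ are $O(\epsilon_n)$, where $\epsilon_n=\alpha_n(1+\|x_n\|)+\zeta_n$. From (6), (14) and (17),
$$v_{n+1}\le(1-(1-\rho)\alpha_n)v_n-\tfrac{\omega c}{32}r_n^q+\alpha_n\pi_n+O\big(\alpha_nr_n^q+\epsilon_n^{q-1}r_n+\epsilon_n^q\big).$$
Apply Young's inequality and $\epsilon_n^q=O(\alpha_n^q(1+v_n)+\zeta_n)$. With $\mu=(1-\rho)/2$ we get, for large $n$,
$$v_{n+1}\le(1-\mu\alpha_n)v_n-\tfrac{\omega c}{64}r_n^q+\alpha_n\pi_n+c_2(\alpha_n^q+\zeta_n).$$
Since $\|x_{n+1}\|=O(1+\|x_n\|)$, we have $\pi_n\le\frac\mu2v_n+O(1)$. As $\sum\zeta_n<\infty$, the sequence $v_n$ is bounded. Lemma 2.4 with $s_n=v_n+c_2\sum_{i\ge n}\zeta_i$ now gives $v_n\to0$. $\square$

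## 4 Application

In this section $q=2$, the parameters $\theta\in(0,1]$ and $\gamma\in(0,1)$ are constant, $f\equiv u$, and (C1) holds. We keep the notation $\tau$ and $\sigma$.

### 4.1 One linear mapping

**Theorem 4.1** *Let $T$ be a linear $\lambda$-strict pseudo-contraction of a reflexive smooth Banach space, and let $T_n=T$. If $\theta<2\lambda(1+\gamma)/(1+\gamma^2)$, then (3) converges strongly to a fixed point of $T$. If the reverse strict inequality holds, this fails in the Euclidean plane.*

*Proof* By (2), $\frac d{dt}\|e^{-tA}v\|^2\le-2\lambda\|Ae^{-tA}v\|^2$. Applying this to $v,Av,\dots,A^{i-1}v$ and integrating repeatedly gives
$$(2\lambda)^i\int_0^\infty\frac{t^{i-1}}{(i-1)!}\|A^ie^{-tA}v\|^2\,dt\le\|v\|^2.$$
The norm in the integrand is nonincreasing, so $\|A^ie^{-tA}\|^2\le i!/(2\lambda t)^i$.

Write $U^n=F_n(A)e^{-n\tau A}$, where
$$F_n(z)=\big[(1-\theta z)(1-\gamma\theta z)e^{\tau z}\big]^n=\sum_ic_{n,i}z^i.$$
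Since $|(1-z)e^z|\le e^{|z|^2/2}$, we have $|F_n(z)|\le e^{n\sigma|z|^2/2}$. Cauchy's estimate gives $|c_{n,i}|\le(en\sigma/i)^{i/2}$ for $i\ge1$. With $i!\le e\sqrt i\,(i/e)^i$, this yields
$$|c_{n,i}|\,\|A^ie^{-n\tau A}\|\le\sqrt e\,i^{1/4}\Big(\frac\sigma{2\lambda\tau}\Big)^{i/2}.$$
The hypothesis says that $\sigma<2\lambda\tau$. Hence $\sup_n\|U^n\|<\infty$, and the same calculation gives $\|AU^n\|=O(n^{-1/2})$.

By the mean ergodic theorem for $e^{-tA}$, the space equals $\ker A\oplus\overline{\operatorname{ran}A}$. So $U^n$ converges strongly to the associated projection $Q$ onto $\ker A$. Now $x_{n+1}$ is a convex combination of $U^nx_1$ and the points $U^iu$, $i<n$. By (C1), the weight of $U^nx_1$ and the weight of each fixed $U^iu$ tend to $0$. Thus $x_n\to Qu$.

For the last assertion, let $A$ be multiplication by a small complex $z\ne0$ with $\operatorname{Re}z=\lambda|z|^2$. Then $|U|^2=1+(\sigma-2\lambda\tau)|z|^2+O(|z|^4)>1$. Taking $u=0$ and $x_1\ne0$ gives $|x_n|\to\infty$. $\square$

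### 4.2 A family of linear mappings

**Theorem 4.2** *Let $2\le p<\infty$ and assume (10). There are a closed subspace $Y\subset L_p[0,1]$, a point $u\in Y$ and linear $\lambda$-strict pseudo-contractions $T_n$ of $Y$ such that $\sum\|T_{n+1}-T_n\|<\infty$ and $F(T)=\bigcap F(T_n)=\{0\}$, but the sequence (3) with $x_1=u$ is unbounded.*

*Proof* Let $Y$ consist of the $\ell_2$-valued trigonometric polynomials $v=(v_k)$ of degree at most $d$, with the norm of $L_p(\ell_2)$. Independent Gaussian variables embed $Y$ isometrically into $L_p[0,1]$.

Let $\Pi_k$ be the $k$th coordinate projection. For $\|v\|=1$,
$$\langle\Pi_kv,jv\rangle=\int|v(t)|^{p-2}v_k(t)^2\ge\lambda_0\|v_k\|^2$$
with $\lambda_0>0$ independent of $k$. Indeed, $|v(t)|^2$ lies in a compact set of nonzero nonnegative trigonometric polynomials of degree at most $2d$, and $v_k$ lies in the finite-dimensional space $V$.

Put $\mathcal B_{k,t}=\varepsilon_kD+\varepsilon_k^2((a+M)I-MP_t\Pi_k)$, where $D$ and $P_t$ act coordinatewise. The proof of Lemma 3.4(i) uses only uniform convexity, boundedness of $D$ and translation invariance. It therefore applies in $Y$ for large $M$, uniformly in $k$ by symmetry. Thus $\mathcal B_{k,t}$ is $\lambda_1$-cocoercive for small $\varepsilon_k$.

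Take $u=(2^{-k})$ and $\eta_k=2^{-k}\eta$ with $\eta$ small. At stage $k$, use $A_n=\sum_{i<k}\eta_i\Pi_i$ until an index $n_k$ for which $\varepsilon_k:=\alpha_{n_k-1}^{1/4}$ satisfies
$$\sup_{n\ge n_k}\alpha_n\le\varepsilon_k^4,\qquad\varepsilon_k\big(k+\log(1/\varepsilon_k)\big)\le\eta_k.$$
The $k$th coordinate of $x_{n_k}$ is a constant function, of value at least $2^{-k}\varepsilon_k^4$. Then use
$$A_{n_k+l}=\mathcal B_{k,l\tau\varepsilon_k}+\sum_{i<k}\eta_i\Pi_i$$
until the mean of this coordinate exceeds $k$. By Lemma 3.4(ii) and (iii), this takes $O(\varepsilon_k^{-2}(k+\log(1/\varepsilon_k)))$ steps.

As in Step 5 above, stage $k$ has variation $O(\eta_k)$, now in operator norm. Every $A_n$ is $\lambda$-cocoercive by (5), and the limit $\sum\eta_i\Pi_i$ is injective. $\square$

Theorem 3.1 covers such families, since they converge uniformly on bounded sets. Also, $L_p[0,1]$ contains the Euclidean plane isometrically. On its closed subspaces, the thresholds for one linear mapping and for a linear family therefore differ by exactly the factor $p-1$, apart from the cap $\theta\le1$.

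## 5 Numerical examples

**Example 5.1** The experiment in [5] has $p=4$, $\lambda=1/3$ and $\gamma_n\to0.34$, so $\delta=2/9\approx0.2222$. Table 1 evaluates our thresholds in $L_4[0,1]$ for this $\lambda$. The middle column is also exact in $\ell_4$.

**Table 1** Step thresholds for $p=4$ and $\lambda=1/3$

| $\gamma$ | AKTT families | One linear mapping, constant $f$ |
|---|---|---|
| $0.1$ | 0.2420 | 0.7261 |
| $0.34$ | 0.2669 | 0.8008 |
| $\sqrt2-1$ | 0.2682 | 0.8047 |
| $0.9$ | 0.2333 | 0.6998 |

## 6 Conclusion

We close with four remarks on how far the step condition of [5] can be relaxed.

1. In infinite-dimensional $L_p$, $p\ge2$, the exact bound for constant parameters is $\min\{1,\delta(1+\gamma)/(1+\gamma^2)\}$, and the endpoint is admissible. The predictor gains at most the factor $(1+\sqrt2)/2$, which corresponds to $\gamma=\sqrt2-1$.
2. Convergence under (7) needs neither uniform convexity nor bounded variation of $\{\theta_n\}$, provided that the steps stay away from zero.
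3. In $L_p$, $1<p<2$, the number $\delta$ can be increased uniformly in $\gamma$. The exact bound there remains undetermined.
4. For $p>2$, our examples just above the threshold use infinitely many mappings. Theorem 4.1 shows that one linear mapping cannot replace them. We do not know whether one nonlinear mapping can.
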